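# Optimal Firing over Many Iterations in Sparsely-connected Low-activity Attractor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study memory retrieval in Hebbian networks with sparse, directed, random connections and many inputs per neuron. A neuron may fire according to any bounded function of its past input fields, at any gain, and these fields are not assumed to be independent. The *Threshold-Sigmoid* is known to be the best low-activity signal for one iteration. Under the same restriction on activity, we determine the optimal performance after any fixed number of iterations. We then measure activity by the total number of spikes, and find the minimal number asymptotically, with its exact constant, as the required performance approaches its limit or the memory load approaches a critical value. The minimum is attained asymptotically by all-or-none neurons that fire when their belief has moved by a threshold.

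## 1 Introduction

The firing function of a neuron can be derived by asking which function best serves the network. For Hebbian memories with restricted activity, [Meilijson and Ruppin, 1996, Theorem 3] showed that the signal-to-noise (s/n) ratio is maximized by the *Threshold-Sigmoid (TS)* $\max(\lambda-b,0)$, where $\lambda$ is the neuron's belief that it should be active. That theorem concerns a single iteration, to which the problem is reduced by treating successive input fields as independent. Correlated fields were analyzed for two iterations in [Meilijson and Ruppin, 1993, Meilijson and Ruppin, 1994].

Without a restriction on activity, the many-iteration problem is understood for spiked matrices with independent noise, where Bayesian approximate message passing is optimal among first order methods [Celentano *et al.*, 2020, Montanari and Wu, 2022]. Partial updates can make this algorithm more economical, as shown for prescribed schedules by [Rossetti *et al.*, 2024]. These works do not determine how few non-zero signals suffice. Neurons that spike only to report new information were proposed by [Deneve, 2004]. The optimal timing of reports about a given process is studied in remote estimation [Åström and Bernhardsson, 2002, Lipsa and Martins, 2011, Guo and Kostina, 2021].

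Here we optimize over all history-dependent firing rules, under restricted activity and without the independence assumption. The network is directed and locally tree-like, the gain is free, and the network size tends to infinity before the number of iterations does. Let $\alpha$ be the memory load, and let $\Psi(s)$ be the fraction of the pattern's variance that a neuron can explain at squared s/n ratio $s$. Our first result is the exact optimum after $T$ iterations, for every $T$. The case $T=1$ is the TS theorem. For $T\ge2$ the optimum strictly exceeds that of the best history-free rule, which is an iterated TS. Our main result concerns the least number of spikes per neuron needed to reach the ratio $\gamma$. When the integral below diverges at a single zero of the denominator, this number is asymptotic to

$$R\int_0^\gamma\frac{ds}{\Psi(s)-\alpha s}\,,$$

with an explicit constant $R$. The lower bound holds for all rules, analog ones included. The upper bound uses all-or-none spikes, with an arbitrarily small fraction of the neurons firing in each iteration.

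Section 2 reduces the network to a single Bayesian neuron observing a Brownian motion. Section 3 treats a restriction on the activity in each iteration, and Section 4 a restriction on the number of spikes. Section 5 shows that the cost grows logarithmically near the limiting performance at an ordinary load, and as an inverse square root near a non-degenerate critical load.

## 2 Signaling with Correlated Input Fields

### 2.1 The Model

We use the firing/quiescent model of [Tsodyks and Feigel'man, 1988]. There are $N$ neurons and $M+1$ memories, whose entries $\xi_i^\nu\in\{0,1\}$ are independent with mean $p\in(0,\frac12]$. Put $x_i^\nu=(\xi_i^\nu-p)/\sqrt{p(1-p)}$. Each neuron $i$ independently chooses a uniformly random set $\partial i$ of $K$ other neurons as its inputs. The synapses and fields are

$$W_{ij}=\sum_\nu x_i^\nu x_j^\nu\,,\qquad h_i(t+1)=\frac1K\sum_{j\in\partial i}W_{ij}a_j(t)+\sigma Z_i(t+1)\,,\tag{1}$$

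where $\sigma>0$ and the $Z_i(t)$ are independent standard Gaussians. The network limit is

$$K\to\infty\,,\qquad M/K\to\alpha\in(0,\infty)\,,\qquad \log K/\log N\to0\,.$$

One memory $\xi^c$ is cued, and we write $x_i=x_i^c$. The cue gives neuron $i$ a prior belief $\lambda_i=P(\xi_i^c=1\mid\lambda_i)$. The pairs $(\xi_i^c,\lambda_i)$ are independent, have a fixed common law, and are independent of everything else. We assume that $\lambda_i$ is not constant and that $0<\lambda_i<1$. Each neuron also has a private supply $U_i$ of independent uniform variables.

A *rule* of length $T$ is a sequence of bounded non-negative Borel functions, not depending on $N$, which define the signals

$$a_i(t)=F_t\big(\lambda_i,U_i,h_i(1),\dots,h_i(t)\big)\,,\qquad 0\le t<T\,.$$

Each neuron then decides on $\xi_i^c$ by a Borel function of its cue, $U_i$ and its $T$ fields. The *performance* is the fraction of correct decisions.

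The noise in (1) allows us to treat discontinuous rules. Its size is immaterial, since multiplying the signals by a gain $A$ has the same effect as dividing $\sigma$ by $A$, and our measures of activity do not depend on the gain.

### 2.2 Performance is determined by an accumulated s/n ratio

Consider a *reference neuron* with $(\xi,x,\lambda_0,U)$ distributed as above. It observes $Y_s=sx+B_s$, where $B$ is an independent Brownian motion. Let $\mathcal F_s$ be the completed filtration generated by $\lambda_0$, $U$ and $Y$. By Bayes' formula, its belief $\lambda_s=P(\xi=1\mid\mathcal F_s)$ is a sigmoid of $Y_s$:

$$\log\frac{\lambda_s}{1-\lambda_s}=\log\frac{\lambda_0}{1-\lambda_0}+\frac{Y_s}{\sqrt{p(1-p)}}-\frac{(1-2p)s}{2p(1-p)}\,.$$

Define

$$m_s=E(x\mid\mathcal F_s)=\frac{\lambda_s-p}{\sqrt{p(1-p)}}\,,\qquad v_s=Var(x\mid\mathcal F_s)=\frac{\lambda_s(1-\lambda_s)}{p(1-p)}\,,\qquad \Psi(s)=Em_s^2\,.$$

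The innovation $\bar B_s=Y_s-\int_0^sm_r\,dr$ is an $\mathcal F_s$-Brownian motion, and Itô's formula gives

$$dm_s=v_s\,d\bar B_s\,,\qquad \Psi(s)=1-Ev_s\,,\qquad \Psi'(s)=Ev_s^2>0\,.\tag{2}$$

Both $m$ and $v$ are bounded and continuous in $L^2$. The probability of a correct Bayes decision is $\mathcal P(s)=E\max(\lambda_s,1-\lambda_s)$. It is strictly increasing, because the martingale $\lambda_s$ can cross $\frac12$ in any interval.

A *schedule* is a sequence of bounded non-negative variables $a_0,\dots,a_{T-1}$ such that $a_t$ is $\mathcal F_{\gamma_t}$-measurable, where $\gamma_0=0$ and

$$\gamma_{t+1}=\max_{c\in\mathbb R^{t+1}}\Big\{2E(xX_c)-\alpha EX_c^2-\sigma^2|c|^2\Big\}\,,\qquad X_c=\sum_{r\le t}c_ra_r\,.\tag{3}$$

The non-decreasing numbers $\gamma_t$ are the accumulated squared s/n ratios. We call them *ratios* for short.

**Theorem 1.**

For every rule there is a schedule such that, in the network limit, the average over neurons of any bounded Borel function of $(x_i,a_i(0),\dots,a_i(T-1))$ converges in probability to its expectation at $(x,a_0,\dots,a_{T-1})$. The performance converges in probability to at most $\mathcal P(\gamma_T)$, with equality for the Bayes decision. Every schedule arises from a rule.

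The tree argument below goes back to [Derrida *et al.*, 1987], and the orthogonalization is that of [Montanari and Wu, 2022].

**Proof:**

With probability $1-O(K^{2T}/N)$, the inputs of two given neurons, traced back $T$ steps, form disjoint trees. By Chebyshev's inequality it therefore suffices to find the limit law at the root of a tree.

Let $S_i=M^{-1/2}\sum_{\nu\ne c}x_i^\nu$. We prove two statements by induction on $t$.

(i) The vector $(x_i,\lambda_i,U_i,h_i(1),\dots,h_i(t))$ converges in total variation to a vector in which

$$h(r+1)=x\mu_r+G_r\,,\qquad \mu_r=E(xa_r)\,,\qquad Cov(G_r,G_{r'})=\Sigma_{rr'}=\alpha E(a_ra_{r'})+\sigma^2\delta_{rr'}\,.\tag{4}$$

Here $G$ is centered Gaussian and independent of $(x,\lambda_0,U)$, and $a_r$ is $F_r$ evaluated at the limit vector.

(ii) The product of $S_i$ with any bounded Borel function of the vector in (i) has expectation tending to zero.

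Both are clear for $t=0$. Assume them for $t$, and condition on all the memory entries $\mathbf x_i$ of the root. The $K$ vectors $W_{ij}\mathbf a_j$, where $\mathbf a_j=(a_j(0),\dots,a_j(t))$, are then independent and identically distributed.

Relabeling the uncued memories changes neither the synapses nor the law of the model. Hence, given $x_j$, $\mathbf a_j$ and $S_j$, the uncued entries of $j$ are in uniformly random order. Under this further conditioning, $W_{ij}$ has mean $x_ix_j+S_iS_j$ and variance $M^2V_iV_j/(M-1)$. Here $V_i$, the empirical variance of the uncued entries of $i$, is bounded and tends to $1$ in probability. By (i) and (ii) at the neuron $j$, we get, in probability,

$$E(W_{ij}\mathbf a_j\mid\mathbf x_i)-x_i\mu\to0\,,\qquad K^{-1}Cov(W_{ij}\mathbf a_j\mid\mathbf x_i)\to\big(\alpha E(a_ra_{r'})\big)_{r,r'\le t}\,.$$

Also $E(W_{ij}^4\mid\mathbf x_i)=O(M^2)$, so Lyapunov's central limit theorem applies. Convolution with the Gaussian noise in (1) turns weak convergence into convergence in total variation. Thus the conditional law of the root's first $t+1$ fields is at a distance from (4) which tends to zero in probability. Given $\mathbf x_i$, these fields are independent of $(\lambda_i,U_i)$. This proves (i). It also proves (ii), by the Cauchy-Schwarz inequality, since $S_i$ has mean $0$ and variance $1$ and is independent of $(x_i,\lambda_i,U_i)$.

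Now write $\Sigma=LL^\top$ with $L$ lower triangular, and put $\theta=L^{-1}\mu$. The transformed fields $\tilde h=L^{-1}h$ equal $x\theta$ plus white noise, and the first $t$ of them determine, and are determined by, the first $t$ fields. Maximizing the quadratic (3) gives $\gamma_{t+1}=\sum_{r\le t}\theta_r^2$.

If $\theta_t\ne0$, we may therefore realize $\theta_t\tilde h(t+1)$ as $Y_{\gamma_{t+1}}-Y_{\gamma_t}$. If $\theta_t=0$, then $\tilde h(t+1)$ is pure noise and may be drawn from an unused part of $U$. The first $t$ fields are then $\mathcal F_{\gamma_t}$-measurable and determine $Y_{\gamma_t}$. So the signals form a schedule, and the final posterior belief is $\lambda_{\gamma_T}$.

Conversely, a schedule determines $L$ and $\theta$. A neuron can compute the increments $\theta_t\tilde h(t+1)$, join them by Brownian bridges drawn from its private supply, and apply to this path the function defining the next signal. By induction on $t$, the path has the law of $Y$, jointly with $x$ and the cue, and the moments in (4) are those of the schedule. □

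From now on we identify rules with schedules. Let $\Pi_t$ be the orthogonal projection of $x$ on the span of $a_0,\dots,a_t$. Dropping the last term of (3), and then substituting $c/\alpha$ in (3), gives respectively

$$\alpha\gamma_{t+1}\le E\Pi_t^2\le\Psi(\gamma_t)\,,\tag{5}$$

$$\alpha\gamma_{t+1}\ge\Psi(s)-E(m_s-X_c)^2-\sigma^2|c|^2/\alpha\quad\text{if }X_c\text{ is }\mathcal F_s\text{-measurable}.\tag{6}$$

Define the *gap* $g(s)=\Psi(s)-\alpha s$, and let $\gamma_*=\gamma_*(\alpha)$ be its first zero. Since $0<\Psi\le1$, we have $0<\gamma_*\le1/\alpha$. By (5) and induction, every rule has $\gamma_T<\gamma_*$.

In particular, sparse connectivity does not make the fields independent. If it did, their ratios would add, and repeating one informative signal would give perfect retrieval at every load.

## 3 Signaling under Restricted Activity in Each Iteration

The threshold of the TS is set by the ratio of the $L^1$ and $L^2$ norms of the signal. Accordingly, fix $0<\rho<1$ and call a signal $a\ge0$ *admissible* if $(Ea)^2\le\rho Ea^2$. The value of the one-iteration problem is

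$$\Psi_\rho(s)=\sup\big\{(Exa)^2/Ea^2:\ a\ne0\text{ bounded, admissible and }\mathcal F_s\text{-measurable}\big\}\,.$$

A rule is *history-free* if its signals and its decision use only the cue, $U$ and the latest field. Define

$$\beta_0=0\,,\quad \beta_{t+1}=\Psi_\rho(\beta_t)/\alpha\,;\qquad\qquad \Gamma_1=\Psi_\rho(0)/\alpha\,,\quad \Gamma_{t+1}=\Psi(\Gamma_t)/\alpha\,.$$

**Theorem 2.**

Require every signal to be admissible, and fix $T\ge1$.

(a) The supremum of the performance of history-free rules is $\mathcal P(\beta_T)$. It is approached by using, in each iteration, a TS of $\lambda$ or of $1-\lambda$.

(b) The supremum over all rules is $\mathcal P(\Gamma_T)$. It is approached by a fixed TS of the cue, to which a weak sigmoid of the accumulated field is added.

(c) $\beta_T<\Gamma_T$ for $T\ge2$. Moreover, $\beta_T\le\rho(1-p)/(\alpha p)$ for all $T$, whereas $\Gamma_T\uparrow\gamma_*$ for every $\rho$.

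In (a) and (b), if the extreme value of the cue has probability at least $\rho$, its TS is understood to be firing by a random part of the neurons having that value. We first recall the one-iteration theorem of [Meilijson and Ruppin, 1996], in the form we need.

**Lemma 2.1.**

The supremum defining $\Psi_\rho(s)$ is attained by a TS, and

$$\sqrt{\Psi_\rho(s)}=\max_\pm\ \min_{b\ge0}\big\{\|(\pm m_s-b)_+\|_2+b\sqrt\rho\big\}\,.\tag{7}$$

**Proof:**

Let $m=\pm m_s$. For admissible $a$ and $b\ge0$,

$$E(ma)\le E\big((m-b)_+a\big)+bEa\le\big(\|(m-b)_+\|_2+b\sqrt\rho\big)\|a\|_2\,.$$

Equality holds for $a=(m-b)_+$ if $b=0$, or if $(Ea)^2/Ea^2=\rho$. This last ratio is continuous in $b$ below $\bar b=\operatorname{ess\,sup}m>0$, and is at most $P(m>b)$. So one of the two cases yields an admissible $a$, unless $P(m=\bar b)\ge\rho$. In that event take $b=\bar b$, and let $a$ indicate a random subset of $\{m=\bar b\}$ of probability $\rho$. This can happen only for $s=0$, as $m_s$ has no atoms for $s>0$. □

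**Proof of Theorem 2:**

The function $\Psi_\rho$ is non-decreasing by definition and continuous by (7). Taking $b=0$ in (7) gives $\Psi_\rho<\Psi$, and taking $b=\sqrt{(1-p)/p}$ gives $\Psi_\rho\le\rho(1-p)/p$.

(a) By (4), the field $h(t+1)$ alone is equivalent to an observation of $Y_{s_{t+1}}$, where $s_0=0$ and

$$s_{t+1}=\frac{(Exa_t)^2}{\alpha Ea_t^2+\sigma^2}\,.$$

For a history-free rule this is at most $\Psi_\rho(s_t)/\alpha$. The TS of Lemma 2.1 approaches this value as its gain grows. Induction, with the monotonicity and continuity of $\Psi_\rho$, proves (a).

(b) We have $\gamma_1=s_1\le\Gamma_1$, and then $\gamma_t\le\Gamma_t$ by (5).

For the converse, take the optimal TS for $s=0$ and silence it at random with probability $\epsilon$. The resulting signal $a^\circ$ satisfies $(Ea^\circ)^2<\rho E(a^\circ)^2$ and has the value $(1-\epsilon)\Psi_\rho(0)$. Put

$$a_0=A(a^\circ+\delta)\,,\qquad a_t=A\big(a^\circ+\delta+\delta(\lambda_{\gamma_t}-p)\big)\quad(t\ge1)\,.$$

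These signals are non-negative. Each differs from $Aa^\circ$ by at most $2A\delta$, so all are admissible when $\delta$ is small. Since $a_t-a_0=A\delta\sqrt{p(1-p)}\,m_{\gamma_t}$, inequality (6) gives

$$\alpha\gamma_{t+1}\ge\Psi(\gamma_t)-O\big((A\delta)^{-2}\big)\qquad(t\ge1)\,.$$

Letting $A\to\infty$, then $\delta\to0$, then $\epsilon\to0$, we get $\gamma_T\to\Gamma_T$.

(c) The first two assertions follow from the two bounds on $\Psi_\rho$. For the last, note that $\Gamma_1<\gamma_*$, and that $s<\Psi(s)/\alpha<\gamma_*$ whenever $s<\gamma_*$. □

So a bound on the ratio of norms costs history-dependent neurons less than one iteration, since $0<\Gamma_1$. The reason is that weak signals hardly count towards this ratio. We therefore turn to a measure that charges every non-zero signal in full.

## 4 Signaling with a Restricted Number of Spikes

### 4.1 The cost of retrieval

Call each event $a_t>0$ a *spike*, whatever its amplitude. The *cost* of the ratio $\gamma<\gamma_*(\alpha)$ is

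$$\mathcal C(\alpha,\gamma)=\inf\Big\{\sum_{t<T}P(a_t>0):\ \text{rules of any length }T\text{ with }\gamma_T\ge\gamma\Big\}\,.$$

By Theorem 1, this is the least number of spikes per neuron that yields the performance $\mathcal P(\gamma)$. A rule is *all-or-none at level $\rho$* if its signals take only the values $0$ and $A$, for one constant $A$, and $P(a_t>0)\le\rho$ for all $t$. Such signals are admissible in the sense of Section 3.

We now define the constant $R$. Fix a load $\alpha_0$ and put

$$s_*=\gamma_*(\alpha_0)\,,\qquad \chi=\alpha_0-\Psi'(s_*)\ge0\,,\qquad v_*=v_{s_*}\,.$$

Consider the diffusion

$$dz_u=\tfrac\chi2z_u\,du+d\tilde B_u\,,\qquad z_0=0\,,\tag{8}$$

and the even functions

$$\Theta(c)=2\int_0^c\!\!\int_0^ye^{\chi(r^2-y^2)/2}\,dr\,dy\,,\qquad Q(c)=2\int_0^c\!\!\int_0^yr^2e^{\chi(r^2-y^2)/2}\,dr\,dy\,.$$

The generator of (8) maps $\Theta$ to $1$ and $Q$ to $z^2$, and their derivatives grow at most polynomially. Hence

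$$\Theta(z_u)-u\quad\text{and}\quad Q(z_u)-\int_0^uz_r^2\,dr\quad\text{are martingales.}\tag{9}$$

If $z$ is reset to $0$ whenever it reaches $\pm c$, the cycles thus have mean length $\Theta(c)$ and mean integrated square $Q(c)$.

The function $\Theta$ increases from $0$ to $\infty$ on $[0,\infty)$. Define $H$ and $d$ by

$$H(\Theta(c))=Q(c)\,,\qquad d(n)=nH(1/n)\,.$$

Then $d(n)$ is the stationary mean square of the process when it is reset at rate $n$.

The derivative $H'(\Theta(c))$ is the mean of $r^2$ over $[0,c]$ with weight $e^{\chi r^2/2}$. It increases continuously from $0$ to $\infty$, and so does $yH'(y)-H(y)$, which is $-d'(1/y)$. It follows that $d$ is strictly convex and decreases from $\infty$ to $0$.

For $\omega,v>0$, the function $n+\omega v^2d(n)$ therefore has a unique minimizer $n_\omega(v)$. It is the solution of $-\omega v^2d'(n)=1$, and is a continuous function of $\omega v^2$ increasing from $0$ to $\infty$. Comparison with $n=1$ gives $v^2d(n_\omega(v))\le1/\omega+v^2d(1)$. By dominated and monotone convergence, $E[v_*^2d(n_\omega(v_*))]$ decreases continuously from $\infty$ to $0$ as $\omega$ grows. Let $\omega$ be the value at which it equals $1$, write $n_*=n_\omega$, and define

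$$R=En_*(v_*)\,.\tag{10}$$

By construction, every positive random variable $n$ satisfies

$$En\ge R-\omega\big(E[v_*^2d(n)]-1\big)\,.\tag{11}$$

When $\chi=0$ we have $\Theta=c^2$, $Q=c^4/6$ and $d(n)=1/(6n)$, which give

$$n_*(v)=\frac{v\,Ev_*}6\,,\qquad R=\frac{(Ev_*)^2}6=\frac{(1-\alpha_0s_*)^2}6\,.\tag{12}$$

### 4.2 The Optimality of Firing on Changes of Belief

**Theorem 3.**

Let $\bar\gamma\ge s_*$ be such that $s_*$ is the only zero of $\Psi(s)-\alpha_0s$ in $[0,\bar\gamma]$. If $(\alpha,\gamma)\to(\alpha_0,\bar\gamma)$ with $\gamma<\gamma_*(\alpha)$, then

$$\mathcal C(\alpha,\gamma)=(R+o(1))\int_0^\gamma\frac{ds}{\Psi(s)-\alpha s}\,.\tag{13}$$

For every $\rho>0$, the same formula holds when only all-or-none rules at level $\rho$ are allowed.

The choice $\bar\gamma=s_*$ is available at every load.

**Proof:**

The idea is that retrieval advances as long as the spikes describe the current belief with mean square error below the gap. We need two lemmas. The first bounds the error of a description that is seldom revised. It must allow the description to move between revisions, because silence is itself informative. The use of rearrangement for this purpose comes from remote estimation [Lipsa and Martins, 2011, Guo and Kostina, 2021]. We prove the version we need, which places no regularity conditions on the stopping times.

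**Lemma 3.1.**

Let $z$ solve (8), where $\tilde B$ is a Brownian motion for a filtration $\mathcal G_u$. Let $0=\tau_0\le\tau_1\le\dots\le\tau_k=\ell$ be stopping times, and let $J$ be the number of $j$ with $\tau_j<\ell$. Suppose that on each $[\tau_j,\tau_{j+1})$ the process $f$ coincides with a $\mathcal G_{\tau_j}$-measurable random function whose paths are bounded and piecewise continuous. Then

$$E\Big(\int_0^\ell(z_u-f_u)^2du\ \Big|\ \mathcal G_0\Big)\ge\ell\,d\big(E(J\mid\mathcal G_0)/\ell\big)\,.$$

**Proof:**

For $\beta>0$ put $H^*(\beta)=\sup_{y\ge0}(\beta y-H(y))$. We first show that for deterministic $f$ and any stopping time $\tau\le\ell$,

$$E\int_0^\tau\big(\beta-(z_u-f_u)^2\big)du\le H^*(\beta)\,.\tag{14}$$

If $f=0$, then by (9) the left side is $E[\beta\Theta(z_\tau)-H(\Theta(z_\tau))]$. So (14) holds in this case, for all bounded $\tau$.

For general $f$, discretize time with step $\eta=\ell/k_0$. The transition operator of $z$ over one step is $(PV)(y)=(\phi*V)(qy)$, where $q=e^{\chi\eta/2}$ and $\phi$ is a centered Gaussian density. The value functions of the discrete stopping problem are

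$$V_{k_0}=0\,,\qquad V_j(y)=\big[\eta\big(\beta-(y-f_{j\eta})^2\big)+PV_{j+1}(y)\big]_+\,.$$

They are continuous and have compact support. Let $V_j^0$ be the corresponding functions for $f=0$. For a bounded Borel set $D$, let $D^*$ be the centered interval of the same measure. We claim that

$$\int_DV_j\le\int_{D^*}V_j^0\quad\text{for all }D\,.\tag{15}$$

Assume this for $j+1$. We use the Riesz inequality $\int f_1\cdot(f_2*f_3)\le\int f_1^*\cdot(f_2^**f_3^*)$, valid for non-negative functions and their symmetric decreasing rearrangements [Lieb and Loss, 2001, Theorem 3.7]. It gives

$$\int_DPV_{j+1}\le\frac1q\int(\phi*1_{qD^*})\,V_{j+1}^*\le\frac1q\int(\phi*1_{qD^*})\,V_{j+1}^0=\int_{D^*}PV_{j+1}^0\,.$$

The second inequality holds because $\phi*1_{qD^*}$ is a mixture of indicators of centered intervals, and on each such interval the integral of $V_{j+1}^*$ is at most that of $V_{j+1}^0$, by (15). Also $\int_D(y-f_{j\eta})^2dy\ge\int_{D^*}y^2dy$. Applying both inequalities to $D'=D\cap\{V_j>0\}$, we obtain

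$$\int_DV_j\le\int_{D'^*}\big[\eta(\beta-y^2)+PV_{j+1}^0\big]\le\int_{D^*}V_j^0\,.$$

This proves (15). Shrinking $D$ to the origin gives $V_0(0)\le V_0^0(0)$.

Round $\tau$ up to the grid. The Riemann sum for the left side of (14) has expectation at most $V_0(0)$, and this expectation converges as $\eta\to0$, by dominated convergence. When $f=0$, the sum and the integral differ in mean by at most $\int_0^\ell E|z_u^2-z_{\eta\lfloor u/\eta\rfloor}^2|du=o(1)$, uniformly over stopping times on the grid. Hence $V_0^0(0)\le H^*(\beta)+o(1)$, and (14) follows.

Now $z_{\tau_j+u}-e^{\chi u/2}z_{\tau_j}$ is a copy of $z$ independent of $\mathcal G_{\tau_j}$. The subtracted term is known at time $\tau_j$ and can be absorbed in $f$. So (14) applies to each piece, conditionally on $\mathcal G_{\tau_j}$. Summing over the pieces, with $n=E(J\mid\mathcal G_0)/\ell$, gives

$$E\Big(\int_0^\ell(z_u-f_u)^2du\ \Big|\ \mathcal G_0\Big)\ge\ell\big(\beta-nH^*(\beta)\big)\,.$$

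By convex duality, the supremum of the right side over rational $\beta>0$ is $\ell nH(1/n)$. □

The second lemma turns a description of the belief into spikes.

**Lemma 3.2.**

Let $\hat m_s$, $0\le s<\gamma$, be an $\mathcal F_s$-adapted square-integrable process whose paths are right-continuous step functions with $J$ steps. Suppose that for some $\delta>0$,

$$E(m_s-\hat m_s)^2\le g(s)-3\delta\quad\text{for all }s<\gamma\,.$$

Then for every $\rho>0$ some all-or-none rule at level $\rho$ reaches $\gamma$ with at most $EJ$ spikes per neuron. Its length is at most $EJ/\rho+T_0$, where $T_0$ does not depend on $\rho$.

**Proof:**

Take a grid $0=r_0<\dots<r_k=\gamma$ of mesh at most $\delta/\alpha$. Put $\Delta_0=\hat m_0$ and $\Delta_j=\hat m_{r_j}-\hat m_{r_{j-1}}$ for $0<j<k$. Then $\sum_jP(\Delta_j\ne0)\le EJ$.

Approximate each $\Delta_j$ in $L^2$ by an $\mathcal F_{r_j}$-measurable variable $\Delta_j'$ that takes finitely many values and vanishes where $\Delta_j$ does. Do this so closely that $X_j=\Delta_0'+\dots+\Delta_j'$ satisfies $E(m_{r_j}-X_j)^2\le g(r_j)-2\delta$.

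Stage $j$ of the rule begins when the ratio is at least $r_j$. For each non-zero value of $\Delta_j'$, taken with probability $\pi$, the neurons having that value split at random into $\lceil\pi/\rho\rceil$ equal groups. Each group fires with amplitude $A$ in an iteration of its own.

After this stage $X_j$ is a linear combination of the signals, with coefficients of order $1/A$. For large $A$, (6) shows that $\alpha$ times the new ratio is at least

$$\Psi(r_j)-g(r_j)+\delta=\alpha r_j+\delta\ge\alpha r_{j+1}\,.$$

So the next stage can begin, and the last stage reaches $\gamma$. The bounds on spikes and on length follow by counting. □

*Division into blocks.* Let $I$ be the integral in (13). Since $\Psi$ is Lipschitz, Fatou's lemma gives $I\to\infty$.

Fix $\ell>0$, and consider the window $[s_*-\eta,s_*+\eta]\cap[0,\gamma)$. The limiting gap is non-negative on $[0,\bar\gamma]$ and vanishes only at $s_*$. So for fixed $\eta$, and $(\alpha,\gamma)$ near its limit, $g$ is bounded below by a positive constant on the rest of $[0,\gamma)$. That part contributes $O(1)$ to $I$.

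Divide the window into consecutive blocks over which $\int ds/g=\ell$, the last one being possibly shorter. There are $(I-O(1))/\ell$ blocks. Below, $\varepsilon$ denotes quantities that can be made arbitrarily small for fixed $\ell$, uniformly over the blocks, by taking $\eta$ small and then $(\alpha,\gamma)$ near its limit. In the window,

$$|g'(s)+\chi|\le\varepsilon\,,\qquad \|v_s-v_*\|_2\le\varepsilon\,.$$

In a block starting at $s_0$, write $\bar v=v_{s_0}$ and change time by $u=\int_{s_0}^sdr/g(r)$. Then $\tilde B_u=\int_{s_0}^sg^{-1/2}d\bar B$ is a Brownian motion for $\mathcal G_u=\mathcal F_s$. Let $z$ solve (8), and put $y_u=(m_s-m_{s_0})/\sqrt{g(s)}$. By (2), $dy=-\frac12g'y\,du+v_s\,d\tilde B$, so

$$d(y-\bar vz)=-\tfrac12g'\,(y-\bar vz)\,du-\tfrac12(g'+\chi)\,\bar vz\,du+(v_s-\bar v)\,d\tilde B\,.$$

Itô's isometry and Gronwall's inequality give, throughout the block,

$$\|y_u-\bar vz_u\|_2\le\varepsilon\,.\tag{16}$$

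*The lower bound.* Take any rule with $\gamma_T\ge\gamma$. For $\gamma_t\le s<\gamma_{t+1}$ put $\hat m_s=\Pi_t$. The signals $a_0,\dots,a_t$ are $\mathcal F_s$-measurable, so $\Pi_t$ is also the projection of $m_s$ on their span. By (5),

$$E(m_s-\hat m_s)^2=\Psi(s)-E\Pi_t^2\le\Psi(s)-\alpha\gamma_{t+1}\le g(s)\,.\tag{17}$$

Moreover $\hat m_s=\sum_rc_r(s)a_r$, where each $c_r$ is a deterministic step function vanishing for $s<\gamma_r$.

In a full block, put

$$f_u=\frac{\hat m_s-m_{s_0}}{\bar v\sqrt{g(s)}}\,.$$

Let $\tau_1,\tau_2,\dots$ be the successive distinct times $u$ that correspond to values $\gamma_r$ in the interior of the block with $a_r>0$. Complete the sequence with $\ell$. These are stopping times. Signals equal to zero do not contribute to $\hat m$, so on $[\tau_j,\tau_{j+1})$ the process $f$ follows a function known at time $\tau_j$. Thus Lemma 3.1 applies.

Let $J'$ count the spikes whose $\gamma_r$ lies in the interior of the block, and put $n=(1+E(J'\mid\mathcal F_{s_0}))/\ell$. By (16) and (17), $\|\bar v(z_u-f_u)\|_2\le1+\varepsilon$. Since $d$ is decreasing, the lemma gives

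$$E[\bar v^2d(n)]\le1+\varepsilon\,.$$

As $d(n)\le d(1/\ell)$, we may replace $\bar v$ by $v_*$ here. Then (11) gives $En\ge R-\varepsilon$, that is, $EJ'\ge\ell(R-\varepsilon)-1$. Summing over the blocks,

$$\mathcal C(\alpha,\gamma)\ge(I-O(1))\,(R-\varepsilon-1/\ell)\,.$$

Since $\ell$ is arbitrary, $\liminf\mathcal C/I\ge R$.

*The upper bound.* Fix $\kappa>0$, and define a threshold $c(v)$ by

$$\Theta(c(v))=\frac1{n_*(v)+\kappa}\,.$$

With $n_*(0)=0$, the functions $n_*(v)$, $c(v)$ and $v^2d(n_*(v)+\kappa)$ are continuous on the compact interval $0\le v\le1/(4p(1-p))$. Also

$$D_\kappa=E[v_*^2d(n_*(v_*)+\kappa)]<1\,.$$

In each block, let $\zeta$ follow the equation (8), driven by the same $\tilde B$, and be reset to $0$ whenever it reaches $\pm c(\bar v)$. Using a fresh private variable, start $\zeta$ in its stationary law given $\bar v$. This is the normalized occupation measure of one cycle. Given $\bar v$, resets then occur at mean rate $n_*(\bar v)+\kappa$, and $\zeta_u^2$ has mean $d(n_*(\bar v)+\kappa)$ for every $u$. Define

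$$\hat m_s=m_{s_0}+\sqrt{g(s_0)}\;\bar v\,e^{-\chi u/2}(z_u-\zeta_u)\,.$$

Between resets $d(z-\zeta)=\frac\chi2(z-\zeta)du$, so $\hat m$ is constant there. Its expected number of steps in the block is at most $1+\ell(R+\kappa+\varepsilon)$.

Since $d\log g/du=g'$, the factor $\sqrt{g(s_0)/g(s)}\,e^{-\chi u/2}$ is within $\varepsilon$ of $1$. Together with (16), this gives

$$\Big\|\frac{m_s-\hat m_s}{\sqrt{g(s)}}-\bar v\zeta_u\Big\|_2\le\varepsilon\,.\tag{18}$$

Hence $E(m_s-\hat m_s)^2\le(D_\kappa+\varepsilon)g(s)$, and we may assume $D_\kappa+\varepsilon<1$.

Outside the window, let $\hat m$ be the value of $m$ at the latest point of a deterministic grid. The gap is bounded below there and $\Psi$ is Lipschitz, so $O(1)$ grid points keep the mean square error below $g/2$.

As $g$ has a positive minimum on $[0,\gamma]$, Lemma 3.2 applies. For every $\rho$ it yields an all-or-none rule at level $\rho$ whose number of spikes per neuron is at most

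$$O(1)+I\,(R+\kappa+\varepsilon+1/\ell)\,.$$

Since $\kappa$ and $\ell$ are arbitrary, this completes the proof of Theorem 3. □

Formula (18) describes the optimal neuron. To leading order, it fires when its estimate $m_s$ has moved a distance $v_s\,c(v_s)\sqrt{g(s)}$ from the value it last reported. The iteration in which it fires encodes the change. When $\chi=0$, this distance is $\sqrt{6g(s)v_s/Ev_s}$ in the limit $\kappa\to0$. The threshold thus acts on the change of belief, whereas that of the TS acts on the belief itself.

## 5 The Dependence of the Cost on the Memory Load

At an *ordinary* load, $\chi>0$ and $g(s)\sim\chi(s_*-s)$ near $s_*$. Theorem 3 then gives

$$\mathcal C(\alpha_0,\gamma)\sim\frac R\chi\,\log\frac1{s_*-\gamma}\qquad(\gamma\uparrow s_*)\,.\tag{19}$$

So $\chi/R$ is the best exponential rate, per spike, at which the ratio can approach its limit.

At a *non-degenerate critical* load, $\chi=0$ and $\Psi''(s_*)>0$. The gap touches zero at $s_*$ without changing sign, so the attainable performance jumps upward as the load drops below $\alpha_0$. Fix $\gamma>s_*$ before the next zero of the gap. Near $s_*$,

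$$g(s)=(\alpha_0-\alpha)s+\big(\tfrac12\Psi''(s_*)+o(1)\big)(s-s_*)^2\,.$$

Integrating, and using (12), we get

$$\mathcal C(\alpha,\gamma)\sim\frac{\pi(1-\alpha_0s_*)^2}6\sqrt{\frac2{s_*\Psi''(s_*)(\alpha_0-\alpha)}}\qquad(\alpha\uparrow\alpha_0)\,.\tag{20}$$

Such loads occur, for suitable cues, whenever $p(1-p)<1/6$. Indeed, Itô's formula and (2) give

$$\Psi''(s)=E\Big[v_s^2\Big(\frac1{p(1-p)}-6v_s\Big)\Big]\,.$$

Let $\Psi^0$ be the function $\Psi$ of the uninformative cue $\lambda_0=p$. It vanishes at $0$ and has positive second derivative on some interval $[0,r_1]$. Its tangent at any $r\in(0,r_1)$ has a slope $\alpha_0>0$ and meets the axis at some $r_0\in(0,r)$. Take as the cue a Gaussian observation of ratio $r_0$. Then $\Psi(s)=\Psi^0(r_0+s)$, and $\alpha_0$ is a non-degenerate critical load with $s_*=r-r_0$.

We can compare (20) with unrestricted Bayesian message passing, in which every neuron signals in every iteration and $s$ advances to $s+g(s)/\alpha$. Near $s_*$ each such step contributes $(1+o(1))/\alpha_0$ to the integral $I$, so each neuron sends $(\alpha_0+o(1))I$ signals. Since $\alpha_0=Ev_*^2$ at a critical load, the optimal rule asymptotically uses the fraction

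$$\frac R{\alpha_0}=\frac{(Ev_*)^2}{6Ev_*^2}\le\frac16$$

of these signals, and no rule uses a smaller fraction.

Theorem 3 also determines the time of retrieval at low activity. Let $T_\rho$ be the least length of a rule that reaches $\gamma$ with $P(a_t>0)\le\rho$ for all $t$. Clearly $\rho T_\rho\ge\mathcal C(\alpha,\gamma)$. By the bound on length in Lemma 3.2, both the lower and the upper limit of $\rho T_\rho$ as $\rho\to0$ obey (13).

## 6 Summary

We have studied low-activity retrieval in sparse directed Hebbian networks, over all history-dependent rules and with the correlations between fields taken into account. When the ratio of norms of the signal is restricted, the TS is optimal for history-free neurons, and the optimum over all rules is given by the recursion of Theorem 2. When spikes are counted, the minimal cost is given asymptotically by (13), and is attained by all-or-none neurons that report changes of belief. The optimal rules use high gain and precise timing. The cases of bounded gain, of reciprocal connections, and of spike budgets that stay bounded are not settled here.
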